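\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spt}{\operatorname{spt}}

\begin{document}
\title{Solvability of the multi-marginal Monge problem: sharp conditions on the marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how regular the marginals must be for the multi-marginal Monge problem to have a solution, when uniqueness is not required. For twisted costs glued along a tree, the known theory assumes absolute continuity at every junction. We show that, under a non-degeneracy condition, it is enough to exclude a Cantor part: all marginals but the first may have atoms and may charge submanifolds of any dimension. For pairwise costs on a tree our condition is necessary and sufficient. For the quadratic cost on an arbitrary connected graph $G$, in dimension at least two, we prove that Monge's problem is solvable for all marginals which are absolutely continuous at the vertices of a set $P\ni 1$ if and only if $G$ is distance-hereditary and $P$ is a connected dominating set of the \emph{square} of $G$. In particular, absolute continuity of the first marginal alone suffices for a cycle of four marginals and for a chain of three, but not for a chain of four.
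\end{abstract}

\section{INTRODUCTION}

Fix smooth manifolds $X_1,\dots,X_m$ of dimension $n$, a compactly supported Borel probability measure $\mu_i$ on each $X_i$, and a continuous cost $c$ on $\prod_{i=1}^m X_i$. The Kantorovich problem is to minimize
\begin{equation}\label{KP}
\int c(x_1,\dots,x_m)\,d\gamma \tag{KP}
\end{equation}
among the probability measures $\gamma$ with marginals $\mu_1,\dots,\mu_m$. The Monge problem is to minimize
\begin{equation}\label{MP}
\int_{X_1} c(x_1,T_2x_1,\dots,T_mx_1)\,d\mu_1 \tag{MP}
\end{equation}
among the Borel maps with $(T_i)_\sharp\mu_1=\mu_i$. We call a minimizer of \eqref{KP} a \emph{Monge solution} if it is concentrated on a graph over $x_1$. When $\mu_1$ has no atoms the two problems have the same value, as one sees by applying \cite{Pratelli} to $\mu_1$ and the law of $(x_2,\dots,x_m)$ under an optimal plan. In that case \eqref{MP} has a minimizer exactly when a Monge solution exists.

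For $m=2$, a twisted cost and an absolutely continuous $\mu_1$ give a unique minimizer, which is a Monge solution \cite{Brenier,McCann}. Gangbo and \'Swi\k{e}ch \cite{GS} obtained the same conclusion for the pairwise quadratic cost with $m\geq3$, and Kim and Pass \cite{KP} obtained it for all costs which are twisted on splitting sets; see \cite{Pass} for a survey. Costs as simple as a chain or a cycle of four marginals violate this condition. Pass and Vargas-Jim\'enez showed in \cite{PV2020,PV2021} that many such costs can still be treated if further marginals are absolutely continuous, and in \cite{PV} they gave a general form of this trade-off. Their condition has since been applied to intermolecular costs \cite{GPV}. Other uniqueness criteria and stability estimates can be found in \cite{AM} and \cite{HZ}.

These existence results show that \emph{every} minimizer is a graph, and for that conclusion the additional hypotheses cannot be dropped \cite{PV2020,PV2021}. This leaves open whether they are needed to solve Monge's problem. Take the chain $|x_1-x_2|^2+|x_2-x_3|^2$ with $\mu_2$ on a hypersurface. The mass at a point $x_2$ must in general be split among several points $x_3$. But if that mass came from a continuum of points $x_1$, the splitting can still be carried out by a function of $x_1$. Our aim is to find out exactly when this is possible.

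The answer involves a decomposition of each marginal into an absolutely continuous part, a \emph{thin} part carried by the singularities of convex functions, and a remainder which we call the \emph{Cantor part}. Theorem \ref{thm:main} concerns non-degenerate costs satisfying the condition of \cite{PV}, glued along a tree. It shows that a Monge solution exists unless a marginal with a Cantor part is immediately followed by a junction with a thin part. For pairwise costs, including the squared Riemannian distance, this condition is also necessary (Theorem \ref{thm:tree}).

For general costs we keep the hypotheses that \cite{PV} requires inside each of the glued pieces. For the quadratic costs on graphs of \cite{PV2020,PV2021} we need no gluing structure, and Theorem \ref{thm:graph} decides solvability for every graph and every set of absolutely continuous marginals. Roughly speaking, one absolutely continuous marginal carries the solution two edges further, and never three.

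The main tool is Lemma \ref{lem:level}: the level sets of an optimal map extend in every direction in which any convex function on the target has a kink. Absolute continuity of the conditional measures on the faces of a convex function is due to Caravenna and Daneri \cite{CD}, and related results are in Burton and Douglas \cite{BD}. The directions in which a measure can be split were described by Gigli \cite{Gigli} and Aussedat \cite{Aussedat}. What we need is the link between the two. We prove it by a volume comparison in the spirit of Champion and De Pascale \cite{CDP}, and pass to general costs by Minty's change of variables, as used in \cite{MPW}.

Section 2 contains the definitions and the results on level sets. Section 3 treats general costs, Section 4 treats quadratic costs on graphs, and Section 5 gives examples.

\section{Preliminaries}

All costs are semi-concave: near each point, in local coordinates, $c-\lambda|x|^2$ is concave for some $\lambda$. We write $\partial_{x_k}c$ for the superdifferential in $x_k$, and $|E|$ for the Lebesgue measure of $E$. The first definition comes from \cite{KP,PV}.

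\begin{definition}
A set $S\subseteq\prod_iX_i$ is a splitting set if there are Borel functions $u_i:X_i\to\R$ with $\sum_iu_i(x_i)\leq c(x)$ everywhere and with equality on $S$.

Let $r$ be an index and $K$ a possibly empty set of other indices. The cost is twisted on splitting sets with respect to $x_r$ and $(x_k)_{k\in K}$ if, for all such $S$ and $u_i$, two points $x,x'\in S$ coincide whenever $x_r=x_r'$, the derivatives $D_{x_r}c(x)$ and $D_{x_r}c(x')$ exist and agree, and $u_k$ is differentiable at $x_k$ and $x_k'$ for all $k\in K$.
\end{definition}

\begin{definition}
A subset of an $n$-dimensional manifold is thin if it is a countable union of sets each of which, in some chart, consists of non-differentiability points of one convex function on $\R^n$. A measure is regular if it vanishes on thin sets.
\end{definition}

The choice of charts is irrelevant, because a convex function composed with a smooth diffeomorphism is locally the sum of a convex and a smooth function. Thin sets have zero volume. They include the non-differentiability sets of semi-concave functions and the $C^2$ submanifolds of positive codimension. By Zaj\'\i\v{c}ek's theorem \cite{Zajicek} they are the sets covered by countably many graphs of differences of convex functions, so that our regular measures are those of \cite{Gigli}.

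Choosing a thin Borel set of maximal measure, we can write every finite measure uniquely as
\[
\mu=\mu^{\mathrm{ac}}+\mu^{\mathrm{C}}+\mu^{\mathrm{th}},
\]
where $\mu^{\mathrm{ac}}$ is absolutely continuous, $\mu^{\mathrm{C}}$ is singular but regular, and $\mu^{\mathrm{th}}$ is concentrated on a thin set. We call $\mu^{\mathrm{C}}$ the \emph{Cantor part} and $\mu^{\mathrm{th}}$ the \emph{thin part}. With this convention, a measure carried by countably many $C^2$ submanifolds of positive codimension has no Cantor part, however it is distributed on them.

The next lemma is what the proof of \cite[Theorem 3.1]{PV} gives when nothing is assumed about $\mu_r$.

\begin{lemma}\label{lem:PV}
Let $\gamma$ solve \eqref{KP}. Then $\spt\gamma$ is a splitting set. Suppose that $c$ is twisted on splitting sets with respect to $x_r$ and $(x_k)_{k\in K}$, and that $\mu_k$ is regular for $k\in K$. Then there is a thin Borel set $\Sigma\subseteq X_r$ such that the restriction of $\gamma$ to $\{x_r\notin\Sigma\}$ is concentrated on a graph over $x_r$.
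\end{lemma}

\begin{proof}
Apply duality \cite{Kellerer} on a product of compact neighborhoods of the sets $\spt\mu_i$. The potentials $u_i$ can be taken $c$-conjugate, and are then bounded, and semi-concave near $\spt\mu_i$. Extending them by sufficiently negative constants on the successive shells of a compact exhaustion, we obtain splitting functions for $\spt\gamma$.

Let $\Sigma$ be the set of points of $\spt\mu_r$ where $u_r$ is not differentiable. If $x\in\spt\gamma$ and $x_r\notin\Sigma$, then $c$, as a semi-concave function of $x_r$, is touched from below by a differentiable function. Hence $D_{x_r}c(x)=Du_r(x_r)$. The $u_k$ with $k\in K$ are differentiable $\gamma$-almost everywhere, and the twist condition finishes the proof.
\end{proof}

We call a random variable absolutely continuous or regular if its law is. We say that $Y$ is \emph{a function of} $W$ if $Y=F(W)$ almost surely for some Borel map $F$. Two bounded random vectors $W,Y$ in $\R^n$ are \emph{optimally coupled} if they maximize $\mathbb E[W\cdot Y]$ given their laws. This holds if and only if $(W,Y)$ lies almost surely in a cyclically monotone set, or equivalently $Y\in\partial\phi(W)$ for a Lipschitz convex function $\phi$ on $\R^n$. If $W$ is regular, then $Y=\nabla\phi(W)$ and the optimal coupling is unique.

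\subsection{Level sets of optimal maps}

For a convex function $g:\R^n\to\R$, let $V_g(y)$ be the linear span of $\partial g(y)-\partial g(y)$. Thus $V_g(y)\neq\{0\}$ exactly when $g$ is not differentiable at $y$.

\begin{lemma}\label{lem:level}
Let $W$ and $Y$ be optimally coupled, with $W$ absolutely continuous, and let $g:\R^n\to\R$ be any convex function. For almost every $y$ with respect to the law of $Y$, the conditional law of $W$ given $Y=y$ is absolutely continuous with respect to the Lebesgue measure of an affine subspace $A_y$ whose direction contains $V_g(y)$.

In particular, if $W$ is a function of $Y$, then $Y$ is regular.
\end{lemma}

\begin{proof}
Write $Y=\nabla\phi(W)$, and let $B$ be a ball centered at $0$, of radius $\rho$, which contains the values of $W$. We may assume that the law of $W$ is the uniform distribution $\lambda$ on $B$. Indeed, if it is $f\lambda$, then the law of $Y$ is absolutely continuous with respect to $\nu=(\nabla\phi)_\sharp\lambda$, and the conditional laws are proportional to $f\lambda_y$, where the $\lambda_y$ are those of $\lambda$.

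The convex function $\psi(y)=\sup_{w\in B}(w\cdot y-\phi(w))$ satisfies $W\in\partial\psi(Y)$, and $V_{g+\psi}=V_g+V_\psi$. Replacing $g$ by $g+\psi$, we may therefore assume that $\lambda_y$ is concentrated on a translate $A_y$ of $V_g(y)$.

Let $L$ bound $\partial g$ on $\spt\nu$, let $a$ and $b$ be Borel selections of $\partial g$, and put $v=a-b$. Denote translation by $z$ by $\tau_z$, and the total variation norm by $\|\cdot\|$. We claim that, for $t>0$,
\begin{equation}\label{eq:key}
\int\|\lambda_y-(\tau_{tv(y)})_\sharp\lambda_y\|\,d\nu(y)\leq \beta(t):=2\big((1+tL/\rho)^n-1\big).
\end{equation}

We first prove \eqref{eq:key} with $\nu$ replaced by a measure carried by finitely many points $y_i\in\spt\nu$. The optimal map is then the gradient of a maximum of affine functions with slopes $y_i$. Let $C_i\subseteq B$ be the set where the $i$-th of them is strictly the largest, and let
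\[
E_i=(C_i+ta(y_i))\cup(C_i+tb(y_i)).
\]
If $i\neq j$, $w\in C_i$ and $w'\in C_j$, then $(w-w')\cdot(y_i-y_j)>0$. By monotonicity of $\partial g$, the same holds for $w\in E_i$ and $w'\in E_j$. So the sets $E_i$ are pairwise disjoint. They lie in a ball of radius $\rho+tL$, and
\[
|E_i|=|C_i|+\tfrac12\,|C_i\,\triangle\,(C_i+tv(y_i))|.
\]
Summing over $i$ and dividing by $|B|$ gives \eqref{eq:key}.

In general, choose finitely supported measures $\nu^h$ on $\spt\nu$ such that $(Id,v)_\sharp\nu^h$ converges weakly to $(Id,v)_\sharp\nu$; empirical measures do this almost surely. Consider the law of $(w,y,v(y))$ under the optimal plan from $\lambda$ to $\nu^h$. In any weak limit, the last two coordinates have law $(Id,v)_\sharp\nu$, and the first two form the unique optimal plan from $\lambda$ to $\nu$. Hence the laws of $(w,y)$ and of $(w+tv(y),y)$ converge to those of $(W,Y)$ and $(W+tv(Y),Y)$. The left side of \eqref{eq:key} is the total variation distance between these two laws, which is weakly lower semicontinuous. This proves the claim.

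By measurable selection there are Borel fields $v_1,\dots,v_n$ which span $V_g(y)$ at each $y$ and are differences of selections of $\partial g$. Let $\lambda_y^t$ be the average of the translates of $\lambda_y$ by $\sum_jt_jv_j(y)$ over $(t_1,\dots,t_n)\in[0,t]^n$. This measure is absolutely continuous on $A_y$, and \eqref{eq:key} gives
\[
\int\|\lambda_y-\lambda^t_y\|\,d\nu(y)\leq n\beta(t).
\]
Along a sequence $t\to0$ we thus have $\lambda_y^t\to\lambda_y$ in total variation for almost every $y$, so $\lambda_y$ is absolutely continuous on $A_y$.

Finally, if $W$ is a function of $Y$, its conditional laws are Dirac masses. Then $V_g(Y)=\{0\}$ almost surely, for every $g$.
\end{proof}

To transfer the lemma to general costs we use the following non-degeneracy condition.

\begin{definition}\label{def:control}
The variable $x_k$ controls $x_p$ for the cost $c$ if there is a Borel selection $q(x)\in\partial_{x_k}c(x)$ with the following property: every compact splitting set is a countable union of Borel sets on each of which $x_p$ is, in local coordinates, a Lipschitz function of $(x_k,q(x))$.
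\end{definition}

The hypothesis in the first part of the next lemma is the linearization of the twist on splitting sets condition.

\begin{lemma}\label{lem:control}
\begin{enumerate}
\item Let $c$ be $C^2$. Suppose that, at every point, $z=0$ is the only tangent vector $(z_1,\dots,z_m)$ with
\[
z_k=0,\qquad\sum_{j\neq k}D^2_{x_kx_j}c\;z_j=0,\qquad\sum_{i\in I,\,j\notin I}z_i^TD^2_{x_ix_j}c\;z_j\leq0\ \text{ for all }I.
\]
Then $x_k$ controls every variable. This applies when $m=2$ and $\det D^2_{x_1x_2}c\neq0$, and to the Gangbo--\'Swi\k{e}ch cost $-\sum_{i<j}x_i\cdot x_j$.
\item For the cost $d^2/2$ on a complete Riemannian manifold, each of the two variables controls the other.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, suppose that $x$ is not a Lipschitz function of $(x_k,D_{x_k}c(x))$ near some point of a splitting set. Then there are pairs $x^h\neq\tilde x^h$ in the set, converging to that point, with
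\[
|x^h_k-\tilde x^h_k|+|D_{x_k}c(x^h)-D_{x_k}c(\tilde x^h)|=o(|x^h-\tilde x^h|).
\]
A limit $z$ of the normalized differences is a unit vector satisfying the first two conditions. Exchanging the coordinates in $I$ between $x^h$ and $\tilde x^h$ cannot lower the sum of their costs, and this gives the third condition in the limit. This is a contradiction. For the Gangbo--\'Swi\k{e}ch cost the first two conditions give $\sum_jz_j=0$, and then $I=\{i\}$ gives $|z_i|^2\leq0$.

For the second part, let $v(x)$ be a Borel choice of the initial velocity of a minimizing geodesic from $x_k$ to $x_p$. Then $-v(x)$ is a supergradient of the cost in $x_k$ \cite{McCann}, and $x_p=\exp_{x_k}v(x)$.
\end{proof}

\begin{lemma}\label{lem:general}
Suppose that $x_k$ controls $x_p$. Let $\eta$ be a finite measure on a compact splitting set, with absolutely continuous $p$-th marginal. If $\eta$ is concentrated on a graph over $x_k$, then its $k$-th marginal is regular.
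\end{lemma}

\begin{proof}
Suppose not. After restricting and normalizing, we may assume that $\eta$ is a probability measure whose $k$-th marginal is concentrated on a thin set. We may also assume that $\eta$ is carried by one set $S$ of Definition \ref{def:control}, that $q$ is bounded on $S$, and that $S$ lies in a product of coordinate balls on which $c-\frac\lambda2|x|^2$ is concave.

Let $u_k$ be the $k$-th splitting function. For $x,x'\in S$, the splitting inequality at the point obtained from $x$ by replacing $x_k$ with $x_k'$ gives
\[
u_k(x_k')\leq u_k(x_k)+q(x)\cdot(x_k'-x_k)+\tfrac\lambda2|x_k'-x_k|^2.
\]
With $h(y)=\frac{\lambda+1}2|y|^2-u_k(y)$ and $w(x)=(\lambda+1)x_k-q(x)$, this reads
\[
h(x_k')\geq h(x_k)+w(x)\cdot(x_k'-x_k)+\tfrac12|x_k'-x_k|^2.
\]
So the pairs $(w(x),x_k)$ form a cyclically monotone set, and $|x_k-x_k'|\leq|w(x)-w(x')|$. It follows that $x_k$, $q$ and hence $x_p$ are Lipschitz functions of $w$ on $S$.

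Lipschitz maps of $\R^n$ preserve null sets, so $w$ is absolutely continuous under $\eta$. It is optimally coupled to $x_k$, and it is a function of $x_k$. By Lemma \ref{lem:level}, $x_k$ is regular, a contradiction.
\end{proof}

The last lemma of this section shows that absolute continuity cannot be weakened to regularity in Lemma \ref{lem:level}. It describes a chain consisting of a cube, a Cantor set, a segment and a cylinder.

\begin{lemma}\label{lem:dust}
Let $n\geq2$ and $e=(1,2,\dots,2^{n-1})$. Take independent random vectors $\zeta,\varepsilon_1,\varepsilon_2,\dots$, with $\zeta$ uniform on the unit ball of $e^\perp$ and each $\varepsilon_h$ uniform on $\{0,1\}^n$. Set
\[
Z_0=\sum_{h\geq1}2^{-h}\varepsilon_h,\qquad Z_1=\sum_{h\geq1}2^{-nh}\varepsilon_h,\qquad Z_2=(e\cdot Z_1)e,\qquad Z_3=Z_2+\zeta.
\]
Then $Z_0$ and $Z_3$ are absolutely continuous and $Z_1$ is regular. Each pair $(Z_i,Z_{i+1})$ is the unique optimal coupling of its laws. Any one of $Z_0,Z_1,Z_2$ is a function of any other, but $Z_3$ is not a function of $Z_2$.
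\end{lemma}

\begin{proof}
The numbers $e\cdot\varepsilon_h$ are independent uniform digits in base $2^n$. So $e\cdot Z_1$ is uniform on $[0,1]$ and almost surely determines all the $\varepsilon_h$. The vector $Z_0$ is uniform on the unit cube and also determines them. The vector $Z_3$ is uniform on a cylinder, and it is not a function of $Z_2$ because $\zeta$ is independent of $Z_2$.

Each coordinate of $Z_1$ is an increasing function of the same coordinate of $Z_0$, so these two are optimally coupled. By Lemma \ref{lem:level}, $Z_1$ is regular. Both $Z_1$ and $Z_3$ are mapped to $Z_2$ by gradients of convex quadratic forms. Uniqueness holds because each pair has a regular member.
\end{proof}

\section{Existence and Non-existence for the Monge Problem}

Let $B_1,\dots,B_l$ be sets of indices which cover $\{1,\dots,m\}$, with $r_1:=1\in B_1$ and
\[
B_j\cap(B_1\cup\dots\cup B_{j-1})=\{r_j\}\qquad(2\leq j\leq l).
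\]
The indices $r_j$ different from $1$ are the \emph{junctions}. For $k\neq1$, let $B_{j(k)}$ be the first set containing $k$, and call $\pi(k)=r_{j(k)}$ the \emph{parent} of $k$. We consider costs of the form
\begin{equation}\label{eq:blocks}
c(x_1,\dots,x_m)=\sum_{j=1}^lc_j\big((x_i)_{i\in B_j}\big).
\end{equation}
When the sets $B_j$ form a chain, these are the costs of \cite[Proposition 4.4]{PV}, where absolute continuity is required at every junction.

\begin{theorem}\label{thm:main}
Let $c$ be given by \eqref{eq:blocks}, where each $c_j$ is twisted on its splitting sets with respect to $x_{r_j}$ and $(x_k)_{k\in K_j}$, for some possibly empty set $K_j\subseteq B_j\setminus\{r_j\}$. Assume that $\mu_1$ and the $\mu_k$ with $k\in\bigcup_jK_j$ are regular. Assume also that each junction $k$ satisfies at least one of the following:
\begin{enumerate}
\item $\mu_k$ has no thin part;
\item $\mu_{\pi(k)}$ has no Cantor part, and $x_k$ controls $x_{\pi(k)}$ for the cost $c_{j(k)}$.
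\end{enumerate}
Then a Monge solution exists. Moreover, given any optimal plans $\gamma_j$ for the costs $c_j$, there is a Monge solution whose projection onto the variables in $B_j$ is $\gamma_j$ for every $j$.
\end{theorem}

\begin{proof}
We regard maps on $\Omega=(X_1,\mu_1)$ as random variables and put $T_1=Id$. It suffices to construct $T_2,\dots,T_m$ so that $(T_i)_{i\in B_j}$ has law $\gamma_j$ for each $j$, since then every term of \eqref{eq:blocks} is minimized.

Call a map $T$ on $\Omega$ \emph{splittable} if there is no Borel set of positive measure on which $T$ is injective and takes its values in a thin set. A map with regular law is splittable, and so $T_1$ is. We treat $B_1,\dots,B_l$ in order, and show along the way that $T_k$ is splittable for every junction $k$.

Suppose that the sets before $B_j$ have been treated, and let $r=r_j$, so that $T_r$ is defined and splittable. Let $\Sigma\subseteq X_r$ be the thin set given by Lemma \ref{lem:PV} for $\gamma_j$, enlarged so as to carry the thin part of $\mu_r$. On $\{T_r\notin\Sigma\}$, define $(T_i)_{i\in B_j}$ to be the point above $T_r$ of the graph in that lemma.

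Next identify $\Omega$ with a Borel subset of $[0,1]$, and let $\mathbb P_y$ be the conditional measures of $\mu_1$ given $T_r=y$. For $\mu_r$-almost every $y\in\Sigma$, the measure $\mathbb P_y$ has no atoms. Otherwise, let $\alpha(y)$ be its leftmost atom of maximal mass, where there is one. Then the set $\{\omega:T_r\omega\in\Sigma,\ \omega=\alpha(T_r\omega)\}$ would have positive measure, and $T_r$ would be injective on it.

Consequently $\omega\mapsto\mathbb P_{T_r\omega}([0,\omega])$ is uniformly distributed under each of these $\mathbb P_y$. Its even and its odd binary digits define two variables $U,U'$, which are independent and uniform on $[0,1]$ under each of them. Choose a Borel map $\Phi$ such that $\Phi(y,\cdot)$ pushes the uniform measure on $[0,1]$ to the conditional law of $\gamma_j$ given $x_r=y$, and set
\[
(T_i)_{i\in B_j}=\Phi(T_r,U)\qquad\text{on }\{T_r\in\Sigma\}.
\]
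This leaves $T_r$ unchanged, and $(T_i)_{i\in B_j}$ now has law $\gamma_j$.

Let $k\in B_j\setminus\{r\}$ be a junction, so that $\pi(k)=r$. In case 1, $T_k$ is regular and hence splittable. In case 2, suppose that $T_k$ is injective on a Borel set $A$ and maps it into a thin set. On $A$, every random variable is a Borel function of $T_k$.

On $A\cap\{T_r\in\Sigma\}$, the variable $U'$ is therefore a function of $(T_r,U)$. Since $U'$ is conditionally uniform given $(T_r,U)$, this set is null.

Let $\eta\leq\gamma_j$ be the image under $(T_i)_{i\in B_j}$ of the restriction of $\mu_1$ to $A\cap\{T_r\notin\Sigma\}$. Its $r$-th marginal is absolutely continuous, because $\mu_r$ has no Cantor part. It is concentrated on a graph over $x_k$, so its $k$-th marginal is regular by Lemma \ref{lem:general}. That marginal is also carried by a thin set, so $\eta=0$. Thus $A$ is null and $T_k$ is splittable.
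\end{proof}

Now let $G$ be a tree on $\{1,\dots,m\}$, $m\geq2$, rooted at $1$, and take its edges as the sets $B_j$. The junctions are the vertices $k\neq1$ which have a child. In this case the hypotheses of Theorem \ref{thm:main} are sharp for each individual cost. Recall that a two-variable cost is \emph{bi-twisted} if its derivative in either variable is an injective function of the other.

\begin{theorem}\label{thm:tree}
Let $n\geq2$ and $c=\sum_{\{i,j\}\in E(G)}c_{ij}(x_i,x_j)$, where $G$ is a tree. Assume that each $c_{ij}$ is either smooth and bi-twisted with $\det D^2_{x_ix_j}c_{ij}\neq0$, or a positive multiple of the squared distance on a complete Riemannian manifold. For $P,Q\subseteq\{1,\dots,m\}$, the following are equivalent:
\begin{enumerate}
\item A Monge solution exists whenever $\mu_i$ has no Cantor part for $i\in P$ and no thin part for $i\in Q$.
\item We have $1\in Q$, and every junction $k$ satisfies $k\in Q$ or $\pi(k)\in P$.
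\end{enumerate}
\end{theorem}

\begin{proof}
The second statement implies the first by Theorem \ref{thm:main} and Lemma \ref{lem:control}. For the converse, note that optimal plans for the edges can be glued along the tree. Hence every solution of \eqref{KP} projects to an optimal plan on each edge.

If $1\notin Q$, let $\mu_1$ be an atomless measure on a smooth arc and let the other marginals be absolutely continuous. By Lemma \ref{lem:general}, the variable at a neighbor of $1$ is not a function of $x_1$.

Suppose now that $k\notin Q$ is a junction, with child $s$ and parent $p\notin P$. Choose $(\bar x,\bar y)$ near which $c_{pk}$ is smooth with invertible mixed Hessian, and a short smooth embedded arc $\sigma:[-\delta,\delta]\to X_k$ with $\sigma(0)=\bar y$. For $x$ near $\bar x$, the function
\[
t\mapsto c_{pk}(x,\sigma(t))-c_{pk}(\bar x,\sigma(t))+t^2
\]
is uniformly convex and has an interior minimizer $F(x)$. The function $F$ is smooth, with $F(\bar x)=0$ and
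\[
DF(\bar x)=-\tfrac12D^2_{x_px_k}c_{pk}(\bar x,\bar y)\,\sigma'(0)\neq0.
\]
By the definition of $F$, the map $\sigma\circ F$ is optimal from any measure near $\bar x$ to its image.

Choose coordinates centered at $\bar x$ in which $F(x)=e\cdot x$, with $e$ as in Lemma \ref{lem:dust}. Let $\mu_p$ be the law of a small multiple of $Z_1$, let $\mu_k=(\sigma\circ F)_\sharp\mu_p$, and let all the other marginals be absolutely continuous. Since $\mu_p$ is regular and $\mu_k$ is carried by a thin set, these marginals are admissible in statement 1.

Consider any solution of \eqref{KP}. By Lemma \ref{lem:PV}, every optimal plan on the edge $\{p,k\}$ is a graph over $x_p$, so the plan induced by $\sigma\circ F$ is the only one. By Lemma \ref{lem:dust}, $x_p$ is then a function of $x_k$. All the marginals on the path from $p$ to $1$ are regular, so Lemma \ref{lem:PV}, applied edge by edge, shows that $x_1$ is a function of $x_p$. For a Monge solution, $x_s$ would therefore be a function of $x_k$. As $\mu_s$ is absolutely continuous, Lemma \ref{lem:general} would make $\mu_k$ regular, which it is not.
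\end{proof}

\section{Quadratic Costs on Graphs}

Let $G$ be a connected simple graph on $\{1,\dots,m\}$, let $X_i=\R^n$, and consider the cost
\begin{equation}\label{eq:graph}
c(x_1,\dots,x_m)=\frac12\sum_{\{i,j\}\in E(G)}|x_i-x_j|^2.
\end{equation}
Minimizing it amounts to maximizing the surplus $\sum_{\{i,j\}\in E(G)}x_i\cdot x_j$ studied in \cite{PV2021}.

We write $i\sim j$ for adjacency and $N(i)$ for the set of neighbors of $i$. A vertex is \emph{pendant} if it has exactly one neighbor. Two vertices $i\neq j$ are \emph{twins} if $N(i)\setminus\{j\}=N(j)\setminus\{i\}$. The graph is \emph{distance-hereditary} if every induced path is a shortest path. We use two classical facts.
\begin{itemize}
\item A connected graph with at least two vertices is distance-hereditary if and only if it can be built from an edge by repeatedly adding a pendant vertex or a twin \cite{BM}.
\item A graph with at least two vertices and no twins contains an induced path on four vertices \cite{CLS}.
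\end{itemize}

\begin{theorem}\label{thm:graph}
Let $n\geq2$ and $1\in P\subseteq\{1,\dots,m\}$. For the cost \eqref{eq:graph}, the following are equivalent:
\begin{enumerate}
\item Problem \eqref{MP} has a minimizer whenever $\mu_i$ is absolutely continuous for all $i\in P$.
\item The graph $G$ is distance-hereditary, and
\begin{equation}\label{H}
\parbox{0.78\linewidth}{for each vertex $v$ there is a sequence $1=p_0,p_1,\dots,p_s,v$ with all $p_i\in P$ and with consecutive terms at distance at most two.}\tag{H}
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{H} says that $P$ is a connected dominating set of the square of $G$. The theorem follows from Propositions \ref{prop:exist}, \ref{prop:H} and \ref{prop:DH} below. We begin with the three-marginal surplus
\[
b_\epsilon(z,x,y)=z\cdot(x+y)+\epsilon\,x\cdot y,\qquad\epsilon\geq0.
\]
For $\epsilon>0$ the next lemma follows the arguments used for barycenters in \cite{GS,AC}. For $\epsilon=0$ we select a plan by a secondary variational problem, as is usual for the distance cost \cite{CDP}.

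\begin{lemma}\label{lem:triple}
Fix three compactly supported marginals. If $\epsilon>0$, every maximizer $(Z,X,Y)$ of $\mathbb E\,b_\epsilon$ has the following two properties:
\begin{enumerate}
\item[(i)] $(X,Y)$ is a function of $X+Y$;
\item[(ii)] if $X$ or $Y$ is absolutely continuous, so is $X+Y$.
\end{enumerate}
If $\epsilon=0$, some maximizer satisfies (i), (ii) and
\begin{enumerate}
\item[(iii)] if $X$ is absolutely continuous, then $Y$ is a function of $(Z,X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\epsilon>0$ and $W=Z+\epsilon(X+Y)$. The vectors $X$ and $Z+\epsilon Y$ are optimally coupled, since otherwise gluing a better coupling along $Z+\epsilon Y$ would increase the surplus. Hence $W\in\partial(u+\frac\epsilon2|\cdot|^2)(X)$ for some convex $u$. Taking the Legendre transform, we get $X=\nabla\phi(W)$ with $\phi$ convex and $C^{1,1}$ on $\R^n$. Likewise $Y=\nabla\psi(W)$.

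If $\nabla(\phi+\psi)$ takes the same value at $w$ and $w'$, then monotonicity of the two gradients gives $(\nabla\phi(w)-\nabla\phi(w'))\cdot(w-w')=0$. For a differentiable convex function this implies $\nabla\phi(w)=\nabla\phi(w')$, which proves (i).

Let $O$ be open and let $F$ be its preimage under $\nabla(\phi+\psi)$. Almost every point has at most one preimage under the gradient of a convex function, so the area formula gives
\[
|\nabla\phi(F)|=\int_F\det D^2\phi\leq\int_F\det D^2(\phi+\psi)\leq|O|.
\]
Therefore
\begin{equation}\label{eq:ac}
\mathbb P(X+Y\in O)\leq\sup\{\mathbb P(X\in E):|E|\leq|O|\}.
\end{equation}
The same holds with $Y$ in place of $X$ on the right, and (ii) follows.

For $\epsilon=0$, take a weak limit of maximizers as $\epsilon\to0$. It maximizes $\mathbb E\,b_0$, and among such plans it maximizes $\mathbb E[X\cdot Y]$. The bound \eqref{eq:ac} passes to the limit because $O$ is open, so (ii) holds.

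The maximizers of $\mathbb E\,b_0$ are the plans in which $Z$ is optimally coupled to both $X$ and $Y$. Choose convex functions $f,g$ with $X\in\partial f(Z)$ and $Y\in\partial g(Z)$. As a coupling of $(Z,X)$ with $Y$, our plan minimizes the cost equal to $|x-y|^2$ if $y\in\partial g(z)$, and to $+\infty$ otherwise. An optimal plan of finite cost, for a Borel cost with values in $[0,+\infty]$, is concentrated on a cyclically monotone set \cite{BGMS}. So the plan is concentrated on a set $\Gamma\subseteq\{x\in\partial f(z),\ y\in\partial g(z)\}$ in which any two points satisfy
\begin{equation}\label{eq:secondary}
y'\in\partial g(z),\quad y\in\partial g(z')\qquad\Longrightarrow\qquad(x-x')\cdot(y-y')\geq0.
\end{equation}

Suppose that two points of $\Gamma$ have $x+y=x'+y'$. The non-negative numbers $(z-z')\cdot(x-x')$ and $(z-z')\cdot(y-y')$ then add up to zero, so both vanish. The vanishing of the second implies the hypothesis of \eqref{eq:secondary}. Thus $-|x-x'|^2\geq0$, which proves (i).

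Finally, let $X$ be absolutely continuous. By Lemma \ref{lem:level}, the conditional law of $X$ given $Z=z$ is absolutely continuous on an affine space $A_z$, a translate of which contains $\partial g(z)$. By \eqref{eq:secondary}, the pairs $(x,y)$ with $x\in A_z$ and $(z,x,y)\in\Gamma$ form, after translations, a monotone relation in the direction space of $A_z$. A monotone relation in a Euclidean space is single-valued outside a Lebesgue null set \cite{AA}. This proves (iii).
\end{proof}

\begin{proposition}\label{prop:exist}
Let $G$ be distance-hereditary, let $P$ satisfy \eqref{H}, and let $\mu_i$ be absolutely continuous for $i\in P$. Then there is a Monge solution $(T_1,\dots,T_m)$, with $T_1=Id$, such that
\begin{equation}\label{eq:field}
R_i:=\sum_{k\sim i}T_k\quad\text{is absolutely continuous whenever }N(i)\cap P\neq\emptyset.
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. For $m\geq2$, the graph has a pendant vertex other than $1$, or a pair of twins which does not contain $1$. To see this, join two copies of $G$ by an edge between their vertices $1$. The resulting graph is distance-hereditary, so it has a pendant vertex or a pair of twins. The two vertices $1$ are cut vertices, so they are not pendant and have no twin. Any other two vertices in different copies are at distance at least three, so they are not twins.

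\medskip
\noindent\emph{Case 1: $j\neq1$ is pendant, with neighbor $i$.} We may take the sequences in \eqref{H} for $v\neq1$ without repetitions. A term next to $j$ in such a sequence lies in $\{i\}\cup N(i)$. Hence $j$ can be deleted from the sequences, and \eqref{H} holds for $G-j$ and $P\setminus\{j\}$. Taking $v=j$, we also see that $P\setminus\{j\}$ contains $i$ or a neighbor of $i$.

Take the solution for $G-j$ given by the induction hypothesis, and let $R$ be the sum of the $T_k$ over the neighbors of $i$ in $G-j$. By gluing, $T_i$ and $R$ are optimally coupled. By the preceding paragraph and \eqref{eq:field}, one of them is absolutely continuous.

Let $(Z,X,Y)$ be given by Lemma \ref{lem:triple} with $\epsilon=0$, for the marginals $\mu_i$, the law of $R$, and $\mu_j$. By uniqueness of the optimal coupling, $(Z,X)$ has the law of $(T_i,R)$. Moreover $Y=F(Z,X)$ for a Borel map $F$. This follows from Brenier's theorem if $Z$ is absolutely continuous, and from (iii) if $X$ is.

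Set $T_j=F(T_i,R)$. Both the surplus of $G-j$ and the term $x_i\cdot x_j$ are then maximized, so we have a Monge solution for $G$. The only new sums in \eqref{eq:field} are $R_j=T_i$, for which the assertion is clear, and $R_i=R+T_j$, for which it follows from (ii).

\medskip
\noindent\emph{Case 2: $i,j\neq1$ are twins.} Put $\epsilon=1$ if $i\sim j$ and $\epsilon=0$ otherwise. The terms of the surplus which involve $x_i$ or $x_j$ add up to $b_\epsilon(z,x_i,x_j)$, where $z$ is the sum of the $x_k$ over the common neighbors. By gluing along $z$, the law of $(z,x_i,x_j)$ under an optimal plan maximizes $\mathbb E\,b_\epsilon$, and it may be replaced by any other maximizer with the same marginals. Lemma \ref{lem:triple} thus provides an optimal plan $\gamma$ under which $(x_i,x_j)=\Theta(x_i+x_j)$ for a Borel map $\Theta$, and under which the law $\mu_i'$ of $x_i+x_j$ is absolutely continuous if $P$ contains $i$ or $j$.

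Consider the graph $G-j$, with the marginal $\mu'_i$ at the vertex $i$, and let $P'$ be obtained from $P$ by replacing $j$ with $i$. This replacement does not increase distances, so \eqref{H} still holds. Applying $\Theta$ to the $i$-th variable turns each plan for $G-j$ into a plan for $G$, and changes the surplus by the constant $\epsilon\int x_i\cdot x_j\,d\gamma$. Since $\gamma$ itself arises in this way, optimal plans are turned into optimal plans.

Let $(T'_k)$ be the solution for $G-j$ given by the induction hypothesis, with sums $R_k'$. Put $(T_i,T_j)=\Theta(T_i')$ and $T_k=T_k'$ for $k\neq i,j$. This is a Monge solution for $G$, and $R_k=R_k'$ for $k\neq i,j$. If $\epsilon=0$, then $R_i=R_j=R_i'$ and \eqref{eq:field} follows.

If $\epsilon=1$, then $R_i=R_i'+T_j$, and one of these two terms is absolutely continuous when $N(i)$ meets $P$. The triple $(T_i,R_i',T_j)$ maximizes the symmetric surplus $b_1$, so $R_i$ is absolutely continuous by (ii). The same argument applies to $R_j$.
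\end{proof}

\begin{proposition}\label{prop:H}
Let $n\geq2$. If \eqref{H} fails, there are marginals, absolutely continuous for $i\in P$, for which no Monge solution exists.
\end{proposition}

\begin{proof}
Let $P_0$ be the set of vertices of $P$ which can be reached as in \eqref{H}, and put $h(v)=\min\{3,\operatorname{dist}(v,P_0)\}$. No vertex with $h(v)\in\{1,2\}$ belongs to $P$, and some vertex has $h(v)=3$. Let $\mu_v$ be the law of the vector $Z_{h(v)}$ of Lemma \ref{lem:dust}. These marginals are absolutely continuous for $v\in P$.

Since $h$ changes by at most one along an edge, the plan $(Z_{h(v)})_v$ induces the unique optimal coupling on every edge. Every solution of \eqref{KP} must therefore induce these same couplings. Follow a path from $1$ until it first reaches a vertex $v$ with $h(v)=3$, and let $v'$ be the preceding vertex. By Lemma \ref{lem:dust}, $x_1$ is a function of $x_{v'}$ while $x_v$ is not. So $x_v$ is not a function of $x_1$.
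\end{proof}

It remains to treat the graphs which are not distance-hereditary. For cycles of length at least five, solutions which are not graphs were found in \cite{PV2020}. Here we must rule out all Monge solutions.

\begin{proposition}\label{prop:DH}
Let $n\geq2$. If $G$ is not distance-hereditary, there are absolutely continuous marginals for which no Monge solution exists.
\end{proposition}

\begin{proof}
Call a family $(z_j)_{j\in J}$ of non-zero vectors, with $\emptyset\neq J\subseteq\{2,\dots,m\}$, \emph{coherent} if
\[
\kappa(I):=\sum_{i\in I,\ j\in J\setminus I,\ i\sim j}z_i\cdot z_j>0\qquad\text{for all }\emptyset\neq I\subsetneq J.
\]
Call it \emph{balanced} if $q_k:=\sum_{j\in J\cap N(k)}z_j$ vanishes for all $k\notin J$. The proposition follows from two claims.

\begin{claim}
If there is a balanced coherent family, then there are absolutely continuous marginals with no Monge solution.
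\end{claim}

Put $z_k=0$ for $k\notin J$. Let $\xi$ be uniform on the ball of small radius $\delta$ about $0$, let $\varepsilon$ be an independent fair coin with values in $\{0,1\}$, and let $\mu_i$ be the law of $\xi+\varepsilon z_i$. A point of $\prod_i\spt\mu_i$ can be written uniquely as $x=y+z^I$, where $|y_i|\leq\delta$, $I\subseteq J$, and $z^I$ agrees with $z$ on $I$ and vanishes elsewhere.

Let $\mathcal L$ be the Laplacian of $G$, so that $c(x)=\frac12\langle x,\mathcal Lx\rangle$. The expression $\sum_{i\in I}(y_i+\frac12z_i)\cdot(\mathcal Lz)_i$ is a sum of functions of the individual $x_i$. Subtracting it from $c(x)$ leaves
\[
c(y)+\tfrac12\kappa(I)+\Big(\langle y,\mathcal Lz^I\rangle-\sum_{i\in I}y_i\cdot(\mathcal Lz)_i\Big).
\]
The bracket is $O(\delta)$. It vanishes for $I=\emptyset$, and also for $I=J$ because the family is balanced. For small $\delta$ the whole expression is thus non-negative, and it is zero exactly when $I\in\{\emptyset,J\}$ and all the $y_i$ are equal.

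The plan $(\xi+\varepsilon z_i)_i$ attains the value zero, so every optimal plan does. For $j\in J$, the pair $(x_1,x_j)$ then has the law of $(\xi,\xi+\varepsilon z_j)$, which is not a graph over $x_1$. This proves Claim 1.

\begin{claim}
If there is no balanced coherent family, then $G$ is distance-hereditary.
\end{claim}

We use induction on $m$, and may assume $m\geq3$. It suffices to find a pendant vertex $j\neq1$, with neighbor $i$, or twins $i,j\neq1$. Indeed, a balanced coherent family for $G-j$ then gives one for $G$, as follows. If $i\notin J$, we change nothing. If $i\in J$, we put $z_j=z_i$ in the pendant case, and assign $z_i/2$ to both $i$ and $j$ in the twin case. In the twin case, a cut separating $i$ from $j$ has value at least the average of two cuts of $J$. These are not both trivial, since a balanced family has $|J|\geq2$. So $G-j$ is distance-hereditary by induction, and then so is $G$.

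Call $B\subseteq\{2,\dots,m\}$ a \emph{branch} if all the vertices outside $B$ which have a neighbor in $B$ have the same set $A$ of neighbors in $B$. The set $\{2,\dots,m\}$ is a branch. Let $B$ be a smallest branch with at least two elements. If $|B|=2$, it is a pair of twins or contains a pendant vertex, as required. We suppose that $|B|\geq3$ and derive a contradiction.

We first observe that
\begin{equation}\label{eq:star}
\text{no coherent family has }J\subseteq B,\quad J\cap A\neq\emptyset\quad\text{and}\quad\textstyle\sum_{j\in J\cap A}z_j=0.
\end{equation}
Otherwise take such a family with $J$ maximal. It has $q_k=0$ for $k\notin B$ and is not balanced, so $q_k\neq0$ for some $k\in B\setminus J$. Add the vector $z_k=\delta q_k$ and, if $k\in A$, subtract $\delta q_k$ from one $z_j$ with $j\in J\cap A$. Then $\kappa(\{k\})=\delta|q_k|^2+O(\delta^2)$, and the other cuts are small perturbations of positive ones. For small $\delta>0$ this contradicts maximality.

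Let $K$ be a connected component of $B\setminus A$; its outside neighbors lie in $A$. Suppose that $i,j\in A$ have different non-empty sets of neighbors in $K$. Then there are real numbers $(a_k)_{k\in K}$ with sum $2$ over $K\cap N(i)$ and sum $-2$ over $K\cap N(j)$. Working in $\R^2\subseteq\R^n$, put $z_i=(1,0)$, $z_j=(-1,0)$ and $z_k=(a_k,\Lambda)$ for $k\in K$. For large $\Lambda$ the cuts which divide $K$ are positive, and the remaining cuts are at least $1$. This contradicts \eqref{eq:star}. Hence $K$ is a branch, and by minimality it is a single vertex $t$. Moreover $|N(t)|\geq2$, for otherwise $\{t\}\cup N(t)$ would be a branch with two elements.

Suppose that $B\neq A$, and choose $t\in B\setminus A$ of minimal degree. The set $N(t)\subseteq A$ is not a branch. So there are $i,j\in N(t)$ and $k\in B\setminus N(t)$ with $k\sim i$ and $k\not\sim j$. There are two possibilities, and each contradicts \eqref{eq:star}.
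\begin{itemize}
\item If $k\in A$, take $z_k=(1,-1)$, $z_i=(1,0)$, $z_t=(3,9)$ and $z_j=(-2,1)$. The products along the path $k,i,t,j$ are $1,3,3$. The only other possible edge is $\{i,j\}$, with product $-2$, so the family is coherent.
\item If $k\notin A$, then $k$ has a neighbor $s\in A\setminus N(t)$, by the choice of $t$. Take unit vectors $z_i,z_j,z_s$ with sum zero, and put $z_t=-4z_s$ and $z_k=-4z_j$. The products along the path $j,t,i,k,s$ all equal $2$. The other possible edges join two of $i,j,s$ and have product $-\frac12$, so the family is coherent.
\end{itemize}

Hence $B=A$. Twins in the graph induced on $B$ would form a branch with two elements, so this graph contains an induced path on four vertices. Placing $(5,-2)$, $(1,2)$, $(-1,2)$, $(-5,-2)$ along that path contradicts \eqref{eq:star}. This proves Claim 2.
\end{proof}

\section{Examples}

Throughout this section $n\geq2$ and $\mu_1$ is absolutely continuous.

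\begin{example}[Chains]
Let $c=\sum_{i=1}^{m-1}d^2(x_i,x_{i+1})$ on a complete Riemannian manifold. Proposition 4.4 of \cite{PV} gives a Monge solution when $\mu_1,\dots,\mu_{m-1}$ are absolutely continuous. By Theorem \ref{thm:tree} with $P=Q$, it is enough to assume this for the odd indices less than $m$. There are $\lfloor m/2\rfloor$ of these, and no smaller set of indices suffices. Alternatively, it is enough that none of $\mu_2,\dots,\mu_{m-2}$ has a Cantor part.

For $m=3$, no assumption on $\mu_2$ and $\mu_3$ is needed. For $m=4$ in $\R^n$, problem \eqref{MP} has no minimizer for the four marginals of Lemma \ref{lem:dust}.
\end{example}

\begin{example}[Only the first marginal]
Take $P=\{1\}$ in Theorem \ref{thm:graph}. Then \eqref{MP} is solvable for arbitrary $\mu_2,\dots,\mu_m$ if and only if $G$ is distance-hereditary and every vertex is within distance two of $1$. This covers all connected complete multipartite graphs. In particular it covers the cyclic surplus
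\[
x_1\cdot x_2+x_2\cdot x_3+x_3\cdot x_4+x_4\cdot x_1,
\]
for which \cite{PV2020} also assumes that $\mu_4$ is absolutely continuous.
\end{example}

\begin{example}[Trees of complete graphs]
Let each $c_j$ in \eqref{eq:blocks} be the Gangbo--\'Swi\k{e}ch cost in the variables of $B_j$. These costs are twisted on splitting sets with $K_j=\emptyset$ \cite{KP}, and Lemma \ref{lem:control} applies to them. By Theorem \ref{thm:main}, a Monge solution exists whenever the singular part of every marginal is carried by countably many points and $C^2$ submanifolds of positive codimension, whatever the depth of the tree.
\end{example}

\end{document}
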